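# A projection method for continuous quasi-monotone variational inequalities in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on closed convex subsets of an arbitrary Hadamard space, a setting that contains Hilbert spaces and Hadamard manifolds. We propose a line-search projection method whose iterates, for every continuous quasi-monotone problem, either converge strongly to a solution or tend to infinity. They converge if the feasible set is bounded or the dual problem has a solution. For a continuous pseudo-monotone problem they converge exactly when a solution exists, and the limit is then the solution nearest to the starting point. No weak continuity, uniform continuity, local compactness or lower curvature bound is assumed.

**Mathematics Subject Classification.** 47J20, 47J25, 53C23, 65K15.

**Keywords.** Variational inequality, quasi-monotone operator, Hadamard space, projection method, strong convergence.

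## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The classical variational inequality asks for $x^*\in C$ with

$$\langle Ax^*,v-x^*\rangle\ge 0\quad\forall v\in C. \tag{1.1}$$

A point $p\in C$ is a *dual* (or Minty) solution if $\langle Av,v-p\rangle\ge0$ for all $v\in C$.

Korpelevich's extragradient method [15] solves (1.1) for monotone Lipschitz operators, and line searches such as that of Iusem [10] dispense with the Lipschitz condition. Thong and Gibali [21] considered the steps

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_C\Big(x_n-\frac{1-\mu}{\gamma}\,\frac{\|x_n-y_n\|^2}{\|Ay_n\|^2}\,Ay_n\Big).$$

Here $\gamma>0$, $l,\mu\in(0,1)$, and $\lambda_n$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2$. They proved the following.

**Theorem 1.1** ([21, Theorems 3.9 and 3.12]). *Let $A$ be pseudo-monotone, sequentially weakly continuous, and uniformly continuous on bounded sets, and let (1.1) be solvable. The iteration $x_{n+1}=z_n$ converges weakly to a solution. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the Halpern iteration $x_{n+1}=\alpha_nx_0+(1-\alpha_n)z_n$ converges strongly to the solution nearest to $x_0$.*

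These hypotheses have been relaxed in several ways. Liu and Yang [16] obtained weak convergence for quasi-monotone operators that are Lipschitz and weakly continuous, assuming a dual solution and a condition on the zeros of $A$. Wang, Liu and Yang weakened the Lipschitz condition [22] and the condition on the zeros [23], but kept a dual solution and the weak lower semicontinuity of $\|A(\cdot)\|$. Ye and He [24] showed that continuity and a dual solution suffice in $\mathbb R^n$. Dinh, Thanh, Tuyen and Chen [5] proved strong convergence for nonmonotone equilibrium problems in Hilbert spaces without joint weak continuity. On the existence side, Aussel and Hadjisavvas [1] showed that continuous quasi-monotone problems on weakly compact convex sets are solvable, although they need not have a dual solution.

Much of this theory rests on the convexity of the sets $\{v:\langle Ay,v-y\rangle\le0\}$. One projects onto them, passes to weak limits in them, or applies the KKM lemma to them. In a general Hadamard space their analogues are not convex, and the dual solution set need not be convex either (Example 4.2).

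The results known to us in curved spaces are accordingly more restrictive. Variational inequalities on Hadamard manifolds were introduced by Németh [18]. The extragradient methods in [7, 20] concern solvable monotone or pseudo-monotone problems in finite dimension. In general Hadamard spaces, Khatibzadeh and Ranjbar [12] treated the variational inequality associated with a nonexpansive mapping. Iusem and Mohebbi [11] treated solvable pseudo-monotone equilibrium problems that are convex in the second argument and satisfy a weak semicontinuity condition.

We construct a method that reaches the strong conclusion of Theorem 1.1 in every Hadamard space, with plain continuity in place of weak and uniform continuity. The analysis also covers quasi-monotone problems and does not presuppose a solution of either kind: the iterates converge to a solution or tend to infinity. In particular, it proves that continuous quasi-monotone problems on bounded closed convex subsets of Hadamard spaces are solvable.

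Several ingredients have precedents. The inner loop is an adaptive Euler polygon in the spirit of Martin [17]. The outer step is a geodesic form of the optimal quadratic averaging of Drusvyatskiy, Fazel and Roy [6]. It includes Halpern steps [8] and takes over the role of the projections of Haugazeau [9] and of the shrinking projection method [19]. The main new step is Lemma 3.5, which finds a substitute for a dual solution among the points already computed. Its two-index descent is related to the estimates of Crandall and Liggett [4] and Kobayashi [14].

Section 2 formulates the problem in Hadamard spaces. Section 3 contains the algorithm and its analysis, and Section 4 gives examples and a limitation shared by all deterministic methods.

## 2. Preliminaries

A *Hadamard space* is a complete geodesic metric space $(X,d)$ such that

$$d^2((1-\theta)a\oplus\theta b,v)\le(1-\theta)d^2(a,v)+\theta d^2(b,v)-\theta(1-\theta)d^2(a,b) \tag{2.1}$$

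for all $a,b,v\in X$ and $\theta\in[0,1]$. Here $(1-\theta)a\oplus\theta b$ is the point at distance $\theta d(a,b)$ from $a$ on the geodesic from $a$ to $b$, which is unique. A set is *convex* if it contains the geodesic between any two of its points. Strong convergence means convergence in the metric.

**Lemma 2.1** ([2, Sections 2.1 and 2.2]). *Let $C\subset X$ be nonempty, closed and convex.*

(i) *For $a,b\in X$ and $\lambda\ge0$, the function $d^2(a,\cdot)+\lambda d^2(b,\cdot)$ has a unique minimizer on $C$. For $\lambda=0$ it is denoted by $P_Ca$.*

(ii) *The mapping $P_C$ is nonexpansive, and $d^2(a,v)\ge d^2(a,P_Ca)+d^2(P_Ca,v)$ for all $a\in X$ and $v\in C$.*

Let $\angle_x(a,v)$ be the Alexandrov angle at $x$ between the geodesics to $a$ and $v$. Put

$$\langle a,v\rangle_x:=d(x,a)\,d(x,v)\cos\angle_x(a,v),$$

with the value $0$ if $a=x$ or $v=x$.

**Lemma 2.2.** *For all $x,a,b,v\in X$:*

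(i) $2\langle a,v\rangle_x\ge d^2(x,a)+d^2(x,v)-d^2(a,v)$;

(ii) *the right derivative of $t\mapsto d^2(a,(1-t)x\oplus tv)$ at $0$ equals $-2\langle a,v\rangle_x$;*

(iii) $|\langle a,v\rangle_x-\langle b,v\rangle_x|\le d(a,b)\,d(x,v)$.

*Proof.* Parts (i) and (ii) are the angle comparison and the first variation formula [3, II.1.7 and II.3.6].

Part (iii) is clear if $x\in\{a,b,v\}$. Otherwise, let $\bar a,\bar b\in\mathbb R^2$ have polar coordinates $(d(x,a),\angle_x(a,v))$ and $(d(x,b),\angle_x(b,v))$. By the triangle inequality for angles [3, I.1.14], the angle between $\bar a$ and $\bar b$ is at most $\angle_x(a,b)$. Hence $|\bar a-\bar b|\le d(a,b)$ by (i). Comparing first coordinates gives (iii). □

Given $T:C\to X$, define

$$F(x,v):=-\langle Tx,v\rangle_x\qquad(x,v\in C).$$

Our problem is to find $x^*\in C$ such that

$$F(x^*,v)\ge0\quad\forall v\in C. \tag{2.2}$$

Its solution set is denoted by $S$. The dual solution set is

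$$S_D:=\{p\in C:F(v,p)\le0\ \ \forall v\in C\}.$$

In a Hilbert space, $T=I-A$ gives $F(x,v)=\langle Ax,v-x\rangle$, so (2.2) is (1.1). For a vector field $A$ on a Hadamard manifold, $Tx=\exp_x(-Ax)$ gives $F(x,v)=\langle Ax,\exp_x^{-1}v\rangle$, which is the problem of [18]. In both cases $T$ is continuous whenever $A$ is, and the next definition agrees with the usual one for $A$.

**Definition 2.3.** The function $F$ is called

1. *pseudo-monotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$ for all $x,y\in C$;
2. *quasi-monotone* if $F(x,y)>0$ implies $F(y,x)\le0$ for all $x,y\in C$.

If $F$ is pseudo-monotone, then it is quasi-monotone and $S\subset S_D$.

**Lemma 2.4.** *A point $x\in C$ belongs to $S$ if and only if its residual $r(x):=d(x,P_CTx)$ vanishes.*

*Proof.* The function $d^2(Tx,\cdot)$ is convex along geodesics. Thus $x$ minimizes it on $C$ exactly when its right derivative along every geodesic from $x$ to a point $v\in C$ is nonnegative. By Lemma 2.2(ii), this derivative is $2F(x,v)$. □

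## 3. Main results

We use the following assumptions.

**Condition 3.1.** $C$ is a nonempty closed convex subset of a Hadamard space $X$.

**Condition 3.2.** $T:C\to X$ is continuous.

**Condition 3.3.** $F$ is quasi-monotone.

For $x,y,w\in C$ and $\lambda>0$, write

$$d_T(x,y):=d(x,y)+d(Tx,Ty),\qquad J_\lambda w:=\operatorname*{argmin}_{v\in C}\{d^2(w,v)+\lambda d^2(Tw,v)\}.$$

In a Hilbert space, $J_\lambda w=P_C\big(w-\frac{\lambda}{1+\lambda}Aw\big)$ is the ordinary projection step.

### 3.1. Strong convergence

**Algorithm 3.1.**

---

**Initialization:** Choose $x_0\in C$, $l\in(0,1)$, numbers $\varepsilon_n>0$ with $\sum_{n\ge0}\varepsilon_n\le\frac12$, and an infinite set $N$ of nonnegative integers with $0\in N$. Put $Q_0=E_0=0$.

**Iterative Steps:** For $n=0,1,\dots$, perform the following two steps.

**Step 1.** Put $w_{n,0}=x_n$. For $j=0,1,\dots$, test whether

$$\sum_{s<j}\lambda_{n,s}\ge1\qquad\text{or}\qquad d_T(x_n,w_{n,j})\ge\tfrac12\min\{1,r(x_n)\}. \tag{3.1}$$

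If (3.1) fails, let $\lambda_{n,j}$ be the largest $\lambda\in\{1,l,l^2,\dots\}$ with

$$d_T(w_{n,j},J_\lambda w_{n,j})\le\varepsilon_n, \tag{3.2}$$

and put $w_{n,j+1}=J_{\lambda_{n,j}}w_{n,j}$. At the first index $j=k_n$ for which (3.1) holds, leave the loop and put

$$y_n=w_{n,k_n},\qquad e_n=\varepsilon_n\sum_{s<k_n}\lambda_{n,s}.$$

**Step 2.** Let $R_n=1+\max_{i\le n}d(x_0,x_i)$ and $I_n=\{n\}\cup\{i\in N:i\le n\}$. For $i\in I_n$ and $\theta\in[0,1]$, define

$$\begin{aligned}Q(i,\theta)&=(1-\theta)Q_n+\theta Q_i+\theta(1-\theta)d^2(y_n,x_i),\\ E(i,\theta)&=(1-\theta)(E_n+e_n)+\theta E_i.\end{aligned}$$

Choose $(i_n,\theta_n)$ maximizing $Q(i,\theta)-4R_nE(i,\theta)$, and put

$$x_{n+1}=(1-\theta_n)y_n\oplus\theta_nx_{i_n},\qquad Q_{n+1}=Q(i_n,\theta_n),\qquad E_{n+1}=E(i_n,\theta_n).$$

---

**Remark 3.2.** For each $i$, Step 2 maximizes a concave polynomial of degree at most two on $[0,1]$, so it is explicit. The choice $i_n=0$ is a Halpern step, and $i_n=n$ is a Mann step. With $N=\{0,1,2,4,8,\dots\}$, only $O(\log n)$ points are stored.

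We first examine a single projection step.

**Lemma 3.3.** *Let Condition 3.1 hold, and let $w\in C$, $\lambda>0$ and $y=J_\lambda w$. Then*

$$d(w,y)\le\lambda\, d(w,Tw), \tag{3.3}$$

*and, for all $v\in C$ and $a\in X$,*

$$d^2(y,v)\le d^2(w,v)-2\lambda\langle a,v\rangle_y+2\lambda\, d(Tw,a)\,d(y,v). \tag{3.4}$$

*Proof.* The minimality of $y$ and Lemma 2.2(ii) give

$$\langle w,v\rangle_y+\lambda\langle Tw,v\rangle_y\le0\quad\forall v\in C.$$

Taking $v=w$ yields $d(w,y)\le\lambda d(y,Tw)$. Minimality also gives $d(y,Tw)\le d(w,Tw)$, which proves (3.3). By Lemma 2.2(i),

$$d^2(y,v)-d^2(w,v)\le2\langle w,v\rangle_y\le-2\lambda\langle Tw,v\rangle_y,$$

and (3.4) follows from Lemma 2.2(iii). □

**Lemma 3.4.** *Under Conditions 3.1 and 3.2, Step 1 ends after finitely many operations. Moreover:*

(i) *$e_n\le2\varepsilon_n$, and $d(x_n,w_{n,j})\le1$ for $0\le j\le k_n$;*

(ii) *if $j<k_n$, $v\in C$ and $F(w_{n,j+1},v)\le0$, then*
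$$d^2(w_{n,j+1},v)\le d^2(w_{n,j},v)+2\lambda_{n,j}\varepsilon_n\,d(w_{n,j+1},v);$$

(iii) $\min\{1,r(x_n)\}\le5\,d_T(x_n,y_n)$.

*Proof.* We omit the index $n$ from $w_{n,j}$, $\lambda_{n,j}$ and $k_n$. By (3.3), $J_\lambda w\to w$ as $\lambda\to0$. Since $T$ is continuous, each search (3.2) is finite.

Suppose that (3.1) never holds. Then $\sum_j\lambda_j\le1$ and $d(w_j,Tw_j)\le d(x_n,Tx_n)+\frac12$ for all $j$. By (3.3), $\sum_jd(w_j,w_{j+1})<\infty$, so $w_j$ converges to some $\bar w\in C$. Since $\lambda_j\to0$, the value $\lambda_j/l$ was rejected for all large $j$, that is,

$$d_T(w_j,J_{\lambda_j/l}w_j)>\varepsilon_n.$$

But (3.3) also gives $J_{\lambda_j/l}w_j\to\bar w$. This contradicts the continuity of $T$ at $\bar w$.

(i) This is trivial if $k=0$. Otherwise it holds because (3.1) fails for $j<k$, while $\lambda_{k-1}\le1$ and $d(w_{k-1},w_k)\le\varepsilon_n\le\frac12$.

(ii) Apply (3.4) with $a=Tw_{j+1}$ and use (3.2).

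(iii) This is immediate if the second inequality in (3.1) holds at $j=k$. Assume therefore that $\sum_{j<k}\lambda_j\ge1$. Put $u=P_CTx_n$, $r=r(x_n)$ and $\delta_j=d(w_j,u)$. Lemmas 2.2(i) and 2.1(ii) give

$$\langle Tx_n,u\rangle_y\ge d^2(y,u)\quad\forall y\in C.$$

For $j<k$ we have $d(Tw_j,Tx_n)\le r/2$. Hence (3.4), with $a=Tx_n$ and $v=u$, yields

$$\delta_{j+1}^2\le\delta_j^2-2\lambda_j\delta_{j+1}^2+\lambda_jr\delta_{j+1}\le\delta_j^2-\lambda_j\delta_{j+1}^2+\tfrac14\lambda_jr^2.$$

Thus $(1+\lambda_j)(\delta_{j+1}^2-\frac14r^2)\le\delta_j^2-\frac14r^2$. Since $\delta_0=r$ and $\prod_{j<k}(1+\lambda_j)\ge2$, we obtain $\delta_k^2\le\frac58r^2$. Therefore $\delta_k\le\frac45r$ and $d(x_n,y_n)\ge r/5$. □

By Lemma 3.4(i) and induction,

$$Q_n\ge0,\qquad 0\le E_n\le\sum_{m<n}e_m\le1. \tag{3.5}$$

The next lemma is the only place where quasi-monotonicity is used directly.

**Lemma 3.5.** *Let Conditions 3.1 and 3.2 hold. Fix $n\ge0$ and $R\ge R_n$, let $C_R=\{v\in C:d(x_0,v)\le R\}$, and consider the inequality*

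$$d^2(x_n,q)+Q_n-4RE_n\le d^2(x_0,q). \tag{3.6}$$

(i) *It holds for every $q\in S_D\cap C_R$.*

(ii) *Under Condition 3.3 it holds for some $q\in C_R$, even if $S_D=\emptyset$.*

*Proof.* Call the pairs $\alpha=(m,j)$ with $0\le m\le n$ and $0\le j\le k_m$ *nodes*, and order them lexicographically. There are finitely many, and each point $w_\alpha$ lies in $C_R$ by Lemma 3.4(i). Define

$$c_\alpha=Q_m-4R\Big(E_m+\varepsilon_m\sum_{s<j}\lambda_{m,s}\Big),\qquad\psi_\alpha(v)=d^2(w_\alpha,v)+c_\alpha.$$

For the first node $o=(0,0)$ we have $\psi_o=d^2(x_0,\cdot)$. Thus (3.6) says that $\psi_{(n,0)}(q)\le\psi_o(q)$. We need the following descent property.

**(D)** *Let $\alpha=(m,j)\ne o$ and $v\in C_R$. If $j=0$ or $F(w_\alpha,v)\le0$, then $\psi_\alpha(v)\le\psi_{\alpha'}(v)$ for some node $\alpha'<\alpha$.*

If $j=0$, then Step 2 and (2.1) give

$$\psi_\alpha(v)\le(1-\theta_{m-1})\,\psi_{(m-1,k_{m-1})}(v)+\theta_{m-1}\,\psi_{(i_{m-1},0)}(v),$$

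so one of the two nodes on the right serves as $\alpha'$. If $j\ge1$, then Lemma 3.4(ii) and $d(w_\alpha,v)\le2R$ show that $\alpha'=(m,j-1)$ serves. This proves (D).

(i) If $q\in S_D\cap C_R$, then (D) applies with $v=q$ at every node other than $o$. Starting from $(n,0)$, we reach $o$ in finitely many steps.

(ii) Consider the symmetric function

$$G(\alpha,\beta)=d^2(w_\alpha,w_\beta)+c_\alpha+c_\beta=\psi_\alpha(w_\beta)+c_\beta=\psi_\beta(w_\alpha)+c_\alpha.$$

Suppose that $\alpha\ne o$ and $\beta\ne o$. By quasi-monotonicity, $F(w_\alpha,w_\beta)\le0$ or $F(w_\beta,w_\alpha)\le0$. By (D), one of the two nodes can therefore be replaced by an earlier node without decreasing $G$.

Start from a pair that maximizes $G$ and repeat this replacement. After finitely many steps one node equals $o$. By symmetry, $G$ thus attains its maximum at a pair $(o,\beta)$. Put $q=w_\beta$. Cancelling $c_\beta$ in $G((n,0),\beta)\le G(o,\beta)$ gives (3.6). □

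**Theorem 3.6.** *Let Conditions 3.1–3.3 hold, and let $\{x_n\}$ be generated by Algorithm 3.1. Then exactly one of the following occurs.*

(a) *The sequence converges strongly to a point $x^*\in S$, and $d(x_0,x^*)<d(x_0,p)$ for every $p\in S_D\setminus\{x^*\}$.*

(b) $d(x_0,x_n)\to\infty$.

*Proof.* Put

$$L_n=Q_n-4R_nE_n,\qquad\sigma_n=4R_ne_n+4(R_{n+1}-R_n).$$

Since $\{R_n\}$ is nondecreasing, we have $\sigma_n\ge0$, and (3.5) gives

$$L_n\ge-4R_n,\qquad\sum_{m<n}\sigma_m\le8R_n. \tag{3.7}$$

The argument has four claims. The first three do not use Condition 3.3.

**Claim 1.** *For all $n$, $i\in I_n$ and $\theta\in[0,1]$,*

$$L_{n+1}+\sigma_n\ge(1-\theta)L_n+\theta(Q_i-4R_nE_i)+\theta(1-\theta)d^2(y_n,x_i). \tag{3.8}$$

Indeed, $E_{n+1}\le1$ and the choice of $(i_n,\theta_n)$ imply

$$L_{n+1}+4(R_{n+1}-R_n)\ge Q_{n+1}-4R_nE_{n+1}\ge Q(i,\theta)-4R_nE(i,\theta).$$

The last expression equals the right-hand side of (3.8) minus $4(1-\theta)R_ne_n$. This proves the claim. Taking $i=n$ and $\theta=\frac12$, we obtain in particular

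$$L_{n+1}+\sigma_n\ge L_n+\tfrac14d^2(x_n,y_n). \tag{3.9}$$

**Claim 2.** *If $R:=\sup_nR_n<\infty$ and $\sup_nL_n<\infty$, then $\{x_n\}$ converges strongly to a point $x^*\in S$.*

By (3.7), $\sum\sigma_n<\infty$. By (3.9), the sequence $L_n+\sum_{m<n}\sigma_m$ is nondecreasing, and it is bounded above. Hence $L_n$ converges to a real number $L$, and $d(x_n,y_n)\to0$.

Fix $i\in N$. For $n\ge i$ we have $i\in I_n$ and $Q_i-4R_nE_i\ge L_i-4(R-R_i)$. Thus (3.8) with $\theta=\frac12$ gives

$$\limsup_{n\to\infty}d^2(y_n,x_i)\le2(L-L_i)+8(R-R_i).$$

The right-hand side tends to $0$ as $i\to\infty$ in $N$. Therefore $\{y_n\}$ is a Cauchy sequence, and $x_n$ and $y_n$ have a common limit $x^*\in C$.

By continuity of $T$, $d_T(x_n,y_n)\to0$. Lemma 3.4(iii) then gives $r(x_n)\to0$. Since $r$ is continuous, $x^*\in S$ by Lemma 2.4.

**Claim 3.** *In the situation of Claim 2, if $p\in S_D$ and $d(x_0,p)\le d(x_0,x^*)$, then $p=x^*$.*

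Take $i=0$ in (3.8) and let $n\to\infty$. As $Q_0=E_0=0$, we get $\theta L\ge\theta(1-\theta)d^2(x_0,x^*)$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $L\ge d^2(x_0,x^*)$.

Since $d(x_0,p)\le R$, Lemma 3.5(i) applies to $p$ for every $n$. Also $Q_n-4RE_n=L_n-4(R-R_n)E_n\to L$. Consequently

$$d^2(x^*,p)+L\le d^2(x_0,p)\le d^2(x_0,x^*)\le L,$$

so $p=x^*$.

**Claim 4.** *If $\{R_n\}$ is bounded, then* (a) *holds. Otherwise* (b) *holds.*

Lemma 3.5(ii), with $R=R_n$, provides $q_n\in C$ such that $d(x_0,q_n)\le R_n$ and $L_n\le d^2(x_0,q_n)-d^2(x_n,q_n)$. Using $s^2-t^2\le2s(s-t)$ and the triangle inequality, we deduce

$$L_n\le R_n^2,\qquad L_n\le2R_n\,d(x_0,x_n). \tag{3.10}$$

If $\{R_n\}$ is bounded, the first inequality and Claims 2 and 3 give (a).

Now let $R_n\to\infty$, and consider $n$ with $R_n\ge2$. Choose $m\le n$ with $d(x_0,x_m)=R_n-1$, and suppose first that $m<n$. By Lemma 3.4(i), $d(x_0,y_m)\ge R_n-2$. Apply (3.8) at the index $m$ with $i=0$ and $\theta=\frac12$, and then (3.9) at the indices $m+1,\dots,n-1$. Together with (3.7), this gives

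$$L_n\ge\tfrac12L_m+\tfrac14(R_n-2)^2-8R_n\ge\tfrac14R_n^2-11R_n.$$

By (3.10),

$$d(x_0,x_n)\ge\tfrac18R_n-\tfrac{11}2.$$

This bound is obvious if $m=n$. Hence (b) holds. □

### 3.2. Solvability and the nearest solution

We now give conditions on the data that decide between the two alternatives.

**Theorem 3.7.** *Let Conditions 3.1 and 3.2 hold, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *Suppose that $F$ is quasi-monotone and that there are $p\in C$ and $\rho\ge0$ with*
$$F(x,p)\le0\quad\text{for all }x\in C\text{ with }d(x,p)>\rho. \tag{3.11}$$
*Then alternative* (a) *holds. In particular, if $F$ is quasi-monotone and $C$ is bounded, then $S\neq\emptyset$ and $\{x_n\}$ converges strongly to a solution.*

(ii) *If $S_D\ne\emptyset$, then* (a) *holds without any monotonicity assumption.*

(iii) *Suppose that $F$ is pseudo-monotone. If $S\ne\emptyset$, then $\{x_n\}$ converges strongly to the unique point of $S$ nearest to $x_0$. If $S=\emptyset$, then $d(x_0,x_n)\to\infty$.*

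*Proof.* We first show that (3.11) alone makes $\{x_n\}$ bounded. Put $h(x)=\max\{d(x,p),\rho\}$. For $j<k_n$,

$$h(w_{n,j+1})\le h(w_{n,j})+2\lambda_{n,j}\varepsilon_n.$$

This is trivial if $d(w_{n,j+1},p)\le h(w_{n,j})$. Otherwise (3.11) allows us to apply Lemma 3.4(ii) with $v=p$, and we divide by $d(w_{n,j+1},p)$.

Summing gives $h(y_n)\le h(x_n)+2e_n$. By (2.1), $h(x_{n+1})\le\max\{h(y_n),h(x_{i_n})\}$. Induction now yields

$$h(x_n)\le h(x_0)+2\sum_{m<n}e_m\le h(x_0)+2.$$

(i) Boundedness excludes alternative (b) of Theorem 3.6. If $C$ is bounded, (3.11) holds vacuously for large $\rho$.

(ii) Any $p\in S_D$ satisfies (3.11) with $\rho=0$, so $\{R_n\}$ is bounded. Choose $R'\ge\sup_nR_n$ with $R'\ge d(x_0,p)$. Lemma 3.5(i) and (3.5) give $L_n\le Q_n\le d^2(x_0,p)+4R'$. Claims 2 and 3 above now apply.

(iii) If $S\ne\emptyset$, the assertion follows from $S\subset S_D$ and (ii). If $S=\emptyset$, alternative (a) is impossible, so Theorem 3.6 gives (b). □

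**Remark 3.8.** For $X=H$ and $T=I-A$, Theorem 3.7(iii) gives the strong conclusion of Theorem 1.1 for every continuous pseudo-monotone $A$ for which (1.1) is solvable. With $Tx=\exp_x(-Ax)$, both theorems apply to continuous vector fields on Hadamard manifolds of arbitrary, possibly variable, curvature. These statements concern Algorithm 3.1. We do not claim that the algorithms of [21] converge under the weaker hypotheses.

When a modulus of continuity is available, the proof also bounds the residual. The constants involve neither dimension nor curvature.

**Corollary 3.9.** *Let Conditions 3.1–3.3 hold and let $R=\sup_nR_n<\infty$. Suppose that $d(Tx,Ty)\le\omega(d(x,y))$ on $C_R$, where $\omega$ is nondecreasing. Then for every $n\ge1$ there is $m<n$ such that*

$$\min\{1,r(x_m)\}\le5\big(t_n+\omega(t_n)\big),\qquad t_n=\frac{2R+8}{\sqrt n}.$$

*Proof.* Since $L_0=0$, inequalities (3.7), (3.9) and (3.10) give $\sum_{m<n}d^2(x_m,y_m)\le4R^2+32R$. Hence $d(x_m,y_m)\le t_n$ for some $m<n$. Apply Lemma 3.4(iii). □

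This estimate counts outer iterations, not the projection steps within Step 1.

## 4. Illustrations

The first example supplies pseudo-monotone problems in every Hadamard space.

**Example 4.1.** Let $U:C\to X$ be nonexpansive, let $g:C\to(0,1]$ be continuous, and put $Tx=(1-g(x))x\oplus g(x)Ux$. Then $T$ is continuous and $F(x,y)=-g(x)\langle Ux,y\rangle_x$.

Let $z$ be the midpoint of $Ux$ and $y$. From $d^2(Uy,x)\le2d^2(z,Uy)+2d^2(z,x)$ and (2.1), we get

$$d^2(Ux,y)+d^2(Uy,x)\le d^2(x,Ux)+d^2(y,Uy)+d^2(x,y)+d^2(Ux,Uy).$$

Lemma 2.2(i) then gives

$$2\langle Ux,y\rangle_x+2\langle Uy,x\rangle_y\ge d^2(x,y)-d^2(Ux,Uy)\ge0,$$

so $F$ is pseudo-monotone. When $C$ is bounded, $g\equiv1$ and $U(C)\subset C$, the existence statement in Theorem 3.7(i) reduces to Kirk's fixed point theorem [13].

**Example 4.2 (a nonconvex dual solution set).** Let $X=C$ consist of three half-planes $\{(s,h)_k:s\ge0,\ h\in\mathbb R\}$, $k=1,2,3$, glued along $s=0$. Put $g(x)=\max\{0,\frac12-d(x,(1,0)_1)\}$. On the disc where $g>0$, define $Tx=(s-g(x),h-g(x))_1$ for $x=(s,h)_1$. Elsewhere put $Tx=x$.

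The mapping $T$ is continuous. It moves all points of the disc in the same direction, and $F(x,\cdot)=0$ for $x$ outside the disc, so $F$ is quasi-monotone. For $x=(s,h)_1$ in the disc and $k\in\{2,3\}$,

$$F\big(x,(s',h')_k\big)=g(x)\,(h'-s'-s-h).$$

Since $s+h>0$ on the disc, both $(1,1)_2$ and $(1,1)_3$ belong to $S_D$. Their midpoint $v=(0,1)$ satisfies $F((1,-\frac14)_1,v)>0$. Thus neither $S_D$ nor the set $\{F((1,-\frac14)_1,\cdot)\le0\}$ is convex.

**Example 4.3 (no dual solution).** Let $B\subset\mathbb R^2$ be a closed disc whose interior contains a closed nondegenerate triangle $\Delta$. Call a line a *cevian* if it passes through a vertex of $\Delta$ and meets the opposite closed side. Every $\xi\notin\Delta$ lies on exactly one cevian, and any two cevians have a common point in $\Delta$.

Let $u(\xi)$ be the unit vector along the cevian through $\xi$ that points away from $\Delta$. It is continuous on $\mathbb R^2\setminus\Delta$. Define a continuous field by

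$$V\xi=\operatorname{dist}(\xi,\Delta)\,u(\xi)^\perp\quad(\xi\notin\Delta),\qquad V\xi=0\quad(\xi\in\Delta),$$

where $\perp$ denotes rotation through $\pi/2$.

Let $\xi,\xi'\notin\Delta$, and let $q\in\Delta$ lie on both of their cevians. Then $\langle V\xi,\xi'-\xi\rangle$ and $\langle V\xi',\xi'-\xi\rangle$ are positive multiples of the same number $\langle(\xi-q)^\perp,\xi'-q\rangle$. Hence $V$ is quasi-monotone.

On the line containing a side of $\Delta$, the field $V$ points in opposite normal directions beyond the two ends of that side. A dual solution on $B$ would therefore lie on all three side lines, which is impossible.

Now let $Y$ be the tree formed by unit segments $Y_1,Y_2,\dots$ with a common endpoint $o$. For $\eta\in Y_j$, put $g(\eta)=1+j\max\{0,d(o,\eta)-\frac12\}$. Set

$$X=\mathbb R^2\times Y,\qquad C=B\times Y,\qquad T(\xi,\eta)=(\xi-g(\eta)V\xi,\ \eta).$$

By Lemma 2.2(ii), $F((\xi,\eta),(\xi',\eta'))=g(\eta)\langle V\xi,\xi'-\xi\rangle$. Thus $F$ is quasi-monotone and $S_D=\emptyset$. The space $X$ is not locally compact. The mapping $T$ is continuous but unbounded on the bounded convex set $C$, so it is not uniformly continuous. Theorem 3.7(i) nevertheless gives strong convergence to a solution from every starting point.

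For pseudo-monotone problems, $S\ne\emptyset$ guarantees convergence. For quasi-monotone problems on unbounded sets, no deterministic method based on operator values has this property. Note that every $A:\mathbb R\to[0,\infty)$ is quasi-monotone, and that for $C=\mathbb R$ the solutions of (1.1) are its zeros.

**Proposition 4.4.** *Consider a deterministic method, defined for all continuous $A:\mathbb R\to[0,\infty)$, that in round $n$ evaluates $A$ at finitely many adaptively chosen points and then outputs $x_n$. There is such an $A$ that has a zero and for which $\{x_n\}$ does not converge to a zero.*

*Proof.* Start with $A_0\equiv1$. Given a continuous $A_n>0$, run the method on $A_n$ through round $n$. Let $Z_n$ be the finite set of evaluation points and $x_n$ the last output. Let $K$ be whichever of $[0,1]$ and $[2,3]$ is farther from $x_n$, with ties broken arbitrarily, and put $m=\min_KA_n$.

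Choose a nondegenerate compact interval $K'\subset K\setminus Z_n$ on which $A_n\le\frac43m$. Multiply $A_n$ by a continuous function with values in $[\frac12,1]$ that equals $1$ outside $K'$ and attains $\frac12$. The result $A_{n+1}>0$ satisfies

$$\min_KA_{n+1}\le\tfrac23m,\qquad\|A_{n+1}-A_n\|_\infty\le m.$$

The $j$th modification of either interval thus has size at most $(2/3)^{j-1}$. So $A_n$ converges uniformly to a continuous $A\ge0$. Since $A_{n+1}=A_n$ on $Z_n$, the sets $Z_n$ increase and $A=A_n$ on $Z_n$. The method therefore produces the outputs $x_n$ when applied to $A$.

Outside the two intervals, $A=1$. Each interval contains a zero of $A$ exactly when it is modified infinitely often, so $A$ has a zero. If $\{x_n\}$ converges to a point of one interval, that interval is modified only finitely often, and the limit is not a zero. □

## 5. Conclusions

For continuous quasi-monotone variational inequalities in arbitrary Hadamard spaces, Algorithm 3.1 either converges strongly to a solution or tends to infinity. This gives existence and convergence on bounded closed convex sets. For continuous pseudo-monotone problems it gives convergence to the nearest solution whenever one exists. The price of this generality is an inner loop whose length depends on the operator, and a store of past iterates that grows without bound, though as slowly as one wishes. We have not studied the numerical efficiency of the method.

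## References

[1] Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)

[2] Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)

[3] Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)

[4] Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Am. J. Math. **93**, 265–298 (1971)

[5] Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim. Lett. (2026). https://doi.org/10.1007/s11590-026-02328-3

[6] Drusvyatskiy, D., Fazel, M., Roy, S.: An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. **28**, 251–271 (2018)

[7] Ferreira, O.P., Lucambio Pérez, L.R., Németh, S.Z.: Singularities of monotone vector fields and an extragradient-type algorithm. J. Glob. Optim. **31**, 133–151 (2005)

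[8] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[9] Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)

[10] Iusem, A.N.: An iterative algorithm for the variational inequality problem. Comput. Appl. Math. **13**, 103–114 (1994)

[11] Iusem, A.N., Mohebbi, V.: Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces. Comput. Appl. Math. **39**, 44 (2020)

[12] Khatibzadeh, H., Ranjbar, S.: A variational inequality in complete CAT(0) spaces. J. Fixed Point Theory Appl. **17**, 557–574 (2015)

[13] Kirk, W.A.: Geodesic geometry and fixed point theory. In: Seminar of Mathematical Analysis (Malaga/Seville, 2002/2003), pp. 195–225. Universidad de Sevilla, Seville (2003)

[14] Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, 640–665 (1975)

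[15] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)

[16] Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)

[17] Martin, R.H.: Differential equations on closed subsets of a Banach space. Trans. Am. Math. Soc. **179**, 399–414 (1973)

[18] Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)

[19] Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)

[20] Tang, G.J., Huang, N.J.: Korpelevich's method for variational inequality problems on Hadamard manifolds. J. Glob. Optim. **54**, 493–509 (2012)

[21] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

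[22] Wang, M., Liu, H., Yang, J.: Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349 (2025)

[23] Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389 (2025)

[24] Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
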